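\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mean}{\textnormal{\textsc{Mean}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Drop}{\textnormal{\textsc{Drop}}}
\newcommand{\Descend}{\textnormal{\textsc{Descend}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

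\begin{document}

\title{Noisy Gradients for All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note shows that the adaptivity of normalized gradients survives noise. Let $\Delta(\bx)$ be the suboptimality gap of a convex function and $G(\bx)^2$ the second moment of its stochastic gradient at $\bx$. We give one algorithm that knows only a bound $R$ on the distance to a minimizer and, after $T$ queries, has error at most $\sup_{\bx}[\tilde{O}(R/\sqrt{T})\,G(\bx)-\Delta(\bx)]$ with high probability. Nothing is assumed on the growth of the function or of the noise, and the bound extends to infinite variance. So, up to logarithms in $T$, any bound on the gradients in terms of the gap gives with noise the rate that normalized gradients get without it. When the gradients grow linearly with the gap, this turns the cubic complexity of restarts into the optimal quadratic one. We also prove that the geometric mean bound of \citet{Orabona23} is impossible under noise.
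\end{abstract}

\section{Introduction}

Let $f$ be convex, with a minimizer $\bx^\star$ of norm at most $R$, and let $\Delta(\bx)=f(\bx)-f(\bx^\star)$. The regret analysis of normalized gradient descent in \citet{Orabona23} gives $\sum_{t=1}^T\Delta(\bx_t)/\|\nabla f(\bx_t)\|\leq R\sqrt{T}$. Hence, one of the iterates satisfies
\begin{equation}
\label{eq:det}
\Delta(\bx_t)\leq \sup_{\bx}\left[\frac{2R}{\sqrt{T}}\|\nabla f(\bx)\|-\Delta(\bx)\right]~.
\end{equation}
The adaptivity comes from the negative term: large gradients are free, as long as they occur at bad points. The rates for Lipschitz, H\"{o}lder smooth, and exponentially growing functions all follow from \eqref{eq:det}, and none of them depends on the initial gap. The first open problem in \citet{Orabona23} is the stochastic case.

We prove that \eqref{eq:det} holds, up to logarithms in $T$, for \emph{every} unbiased stochastic gradient oracle. The obstacle is that we do not know what to normalize by. Dividing a stochastic gradient by its own norm introduces a bias. Its true scale cannot be read from a few samples, because a rare outcome may carry all of its mean.

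We first analyze restarted AdaGrad-norm, which pays the full complexity each time the gap is halved. Then, we show how to pay only once. Finally, we show that the geometric mean form of the deterministic guarantee cannot be recovered.

\section{Definitions and Setup}

\paragraph{Setup}
The norm is Euclidean, $B(\bz,D)$ is the closed ball with center $\bz$ and radius $D$, and $f:\R^d\to\R$ is as above. A query at $\bx$ returns a fresh draw of an integrable random vector $\bg(\bx)$, whose mean $\nabla f(\bx):=\E\bg(\bx)$ is a subgradient of $f$ at $\bx$. Function values are not available. Given a budget of $T$ queries and a failure probability $\delta\in(0,1)$, we set
\[
\lambda=\lceil\lambda_0\ln(2T/\delta)\rceil,
\]
where $\lambda_0$ is a large enough universal constant. The notation $\tilde{O}$ hides powers of $\lambda$ and nothing else.

\paragraph{Size of a Stochastic Gradient}
We measure gradients with a truncated second moment, which is always finite.
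\begin{definition}
Let $\psi(t)=\min(t^2,\sqrt{T}\,t)$. A random vector $\bg$ is \emph{$G$-bounded} if $\E\,\psi(\|\bg\|/G)\leq1$. We denote by $G(\bx)$ the infimum of the $G>0$ for which $\bg(\bx)$ is $G$-bounded.
\end{definition}
A mixture of $G$-bounded vectors is $G$-bounded. Moreover, for all $p\in[1,2]$,
\begin{equation}
\label{eq:G}
\tfrac12\|\nabla f(\bx)\|\leq G(\bx)\leq\sqrt{\E\|\bg(\bx)\|^2},
\qquad
G(\bx)\leq 4\|\nabla f(\bx)\|+4T^{\frac1p-\frac12}\left(\E\|\bg(\bx)-\nabla f(\bx)\|^p\right)^{\frac1p}~.
\end{equation}
The first two inequalities follow from $t-1\leq\psi(t)\leq t^2$. The third one follows from $\psi(a+b)\leq4a^2+\psi(2b)$ and $\psi(t)\leq t^pT^{1-p/2}$.

\paragraph{Self-Bounding Gradients}
The analysis uses a ball $X$ containing $\bx^\star$ and numbers $\rho,\epsilon>0$ such that
\begin{equation}
\label{eq:sb}
\rho\, G(\bx)\leq \ell(\bx):=\Delta(\bx)+\epsilon,\qquad\forall\bx\in X~.
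\end{equation}
The algorithms never use $\epsilon$. We call $\ell(\bx)$ the \emph{level} of $\bx$. By \eqref{eq:G} and convexity, for all $\bx,\bx'\in X$,
\begin{equation}
\label{eq:loglip}
\ell(\bx')\geq\left(1-\frac{2\|\bx-\bx'\|}{\rho}\right)\ell(\bx),
\qquad
\ell(\bx)\leq\epsilon\exp\left(\frac{2\|\bx-\bx^\star\|}{\rho}\right)~.
\end{equation}
The second inequality is the first one iterated over finer and finer partitions of the segment from $\bx$ to $\bx^\star$.

\paragraph{Concentration}
All our high-probability bounds come from repeating a procedure $\lambda$ times and keeping the run with the smallest gradients.
\begin{lemma}
\label{lemma:conc}
Let $n\leq T$. Let $\bg_1,\dots,\bg_n$ be an adapted sequence, each term being $G$-bounded given the past, and let $\bxi_t=\bg_t-\E_{t-1}\bg_t$. Let $\bu_t$ be predictable with $\|\bu_t\|\leq1$. Set $S=4G\sqrt{n}$ and call the sequence \emph{quiet} if $\sum_{t=1}^n\|\bg_t\|^2\leq S^2$. Then, the sequence is quiet with probability at least $3/4$. Also, with probability at least $1-4e^{-\lambda}$, it is either not quiet or satisfies
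\begin{equation}
\label{eq:conc}
\Big\|\sum_{i=1}^t\bxi_i\Big\|\leq3\lambda S,\qquad\Big|\sum_{i=1}^t\langle\bxi_i,\bu_i\rangle\Big|\leq3\lambda S,\qquad\forall t\leq n~.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y_t=\min(\|\bg_t\|^2/S^2,\|\bg_t\|/S)$. Then, $Y_t\leq\frac{1}{4n}\psi(\|\bg_t\|/G)$, so $\E_{t-1}Y_t\leq\frac{1}{4n}$. By Markov's inequality, $\sum_tY_t<1$ with probability at least $3/4$, and in this case the sequence is quiet.

A quiet sequence coincides with $\bar{\bg}_t=\bg_t\mathbf{1}[\|\bg_t\|\leq S]$. The bound on $\E_{t-1}Y_t$ gives $\sum_t\E_{t-1}\|\bg_t-\bar{\bg}_t\|\leq S/4$ and $\sum_t\E_{t-1}\|\bar{\bg}_t\|^2\leq S^2/4$. We now use the following consequence of \citet[Theorem 3.4]{Pinelis94}: if a martingale in a Hilbert space has increments of norm at most $a$, and their conditional second moments sum to at most $b^2$, then its norm ever exceeds $r$ with probability at most $2\exp(-\frac{r^2}{2b^2+2ar/3})$. Apply it with $a=2S$, $b=S/2$, $r=2\lambda S$ to the increments $\bar{\bg}_t-\E_{t-1}\bar{\bg}_t$ and to their inner products with $\bu_t$. Each application fails with probability at most $2e^{-\lambda}$, and $2\lambda S+S/4\leq3\lambda S$.
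\end{proof}

Let $\Mean$ be the estimator that draws $\lambda$ batches of $n\leq T$ copies of a $G$-bounded vector and averages the batch with the smallest sum of squared norms. It does not need to know $G$. By Lemma~\ref{lemma:conc}, with probability at least $1-5\lambda e^{-\lambda}$ its error is at most
\begin{equation}
\label{eq:mean}
12\lambda G/\sqrt{n}~.
\end{equation}

\section{Warm-up: Restarted AdaGrad-Norm Pays for Every Scale}
\label{sec:warmup}

Let $\mathcal{A}$ be an online linear learning algorithm that plays $\bv_t\in B(\bz,D)$ and, on any loss vectors $\boldsymbol{q}_t$, guarantees
\[
\sum_{i=1}^t\langle\boldsymbol{q}_i,\bv_i-\bu\rangle\leq3D\sqrt{\sum_{i=1}^t\|\boldsymbol{q}_i\|^2},\qquad\forall t,\ \forall\bu\in B(\bz,D)~.
\]
Projected gradient descent with AdaGrad-norm stepsizes is such an algorithm \citep{StreeterM10,Orabona19}. We cannot query at $\bv_t$, where the noise could be exponentially large. So, Algorithm~\ref{alg:solve} queries at running averages, as in \citet{Cutkosky19}, with some initial weight on a starting point $\by$. It also allows a proximal term of weight $1/w$, which is absent when $w=\infty$.

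\begin{algorithm}[t]
\caption{$\Solve(\by,B(\bz,D),w,n)$, with accuracy parameter $c$}
\label{alg:solve}
\begin{algorithmic}[1]
\FOR{$\lambda$ independent runs}
\STATE{Set $\bx_0=\by$ and start a new copy of $\mathcal{A}$ on $B(\bz,D)$}
\FOR{$t=1$ {\bfseries to} $n$}
\STATE{Get $\bv_t$ from $\mathcal{A}$ and set $\bx_t=\bx_{t-1}+\frac{1}{cn+t}(\bv_t-\bx_{t-1})$}
\STATE{Draw $\bg_t=\bg(\bx_t)$ and pass to $\mathcal{A}$ the vector $\bg_t+(\bx_t-\bz)/w$}
\ENDFOR
\ENDFOR
\RETURN{$\by'=\bx_n$ and the list $(\bx_1,\dots,\bx_n)$, from the run with the smallest $\sum_{t}\|\bg_t\|^2$}
\end{algorithmic}
\end{algorithm}

The \emph{model} of a list $(\bx_1,\dots,\bx_n)$ is the affine function
\[
h(\bu)=\frac1n\sum_{t=1}^n\left[\Delta(\bx_t)+\langle\nabla f(\bx_t),\bu-\bx_t\rangle\right]\leq\Delta(\bu)~.
\]

\begin{lemma}
\label{lemma:solve}
Assume \eqref{eq:sb}, $\by\in B(\bz,D)\subseteq X$, $w\in(0,\infty]$, $c\in(0,1/8]$, $n\leq T$, and
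\begin{equation}
\label{eq:n}
c\sqrt{n}\geq144\lambda D/\rho+3~.
\end{equation}
Let $Z=\ell(\by)+D^2/w$. With probability at least $1-5\lambda e^{-\lambda}$, all the points in the list returned by $\Solve$ have level at most $2Z$, and the model $h$ of the list satisfies
\[
\Delta(\by')+\frac{\|\by'-\bz\|^2}{2w}\leq h(\bu)+\frac{\|\bu-\bz\|^2}{2w}+2cZ,\qquad\forall\bu\in B(\bz,D)~.
\]
\end{lemma}
\begin{proof}
Fix a run. Define its \emph{stopped sequence} by replacing $\bg_t$ with $\bzero$ from the first time that $\ell(\bx_t)>4Z$. Lemma~\ref{lemma:conc} applies to it with $G=4Z/\rho$, $S=16Z\sqrt{n}/\rho$, and $\bu_t=(\bv_t-\bz)/D$. Suppose that the stopped sequence is quiet and satisfies \eqref{eq:conc}.

Let $F(\bu)=\ell(\bu)+\frac{1}{2w}\|\bu-\bz\|^2$, so that $F(\by)\leq Z$, and let $F_t$ be its linearization at $\bx_t$. Since $F_t$ is affine and below $F$, we have $(cn+t)F(\bx_t)\leq(cn+t-1)F(\bx_{t-1})+F_t(\bv_t)$. If no replacement is made up to time $t$, the regret bound and \eqref{eq:conc} give, for all $\bu\in B(\bz,D)$,
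\[
\sum_{i=1}^t(F_i(\bv_i)-F_i(\bu))\leq3D\left(S+\frac{D\sqrt{n}}{w}\right)+6\lambda DS\leq\left(\frac{144\lambda D}{\rho}+3\right)Z\sqrt{n}\leq cnZ~.
\]
Summing, we obtain
\begin{equation}
\label{eq:anytime}
(cn+t)F(\bx_t)\leq cnF(\by)+\sum_{i=1}^tF_i(\bu)+cnZ~.
\end{equation}
We show by induction that $\ell(\bx_t)\leq2Z$. By \eqref{eq:n}, $\|\bx_t-\bx_{t-1}\|\leq\frac{2D}{cn}\leq\rho/4$. So, \eqref{eq:loglip} gives $\ell(\bx_t)\leq2\ell(\bx_{t-1})\leq4Z$ and no replacement is made at time $t$. Then, \eqref{eq:anytime} with $\bu=\by$ gives $F(\bx_t)\leq F(\by)+Z\leq2Z$. The stated inequality is \eqref{eq:anytime} at $t=n$, because $\frac1n\sum_iF_i(\bu)\leq h(\bu)+\epsilon+\frac{1}{2w}\|\bu-\bz\|^2$.

With probability at least $1-4^{-\lambda}-4\lambda e^{-\lambda}$, some run has a quiet stopped sequence, and all the quiet stopped sequences satisfy \eqref{eq:conc}. That run is never stopped, so it has $\sum_t\|\bg_t\|^2\leq S^2$. Hence, the same holds for the selected run, whose stopped sequence is then quiet too.
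\end{proof}

We can also measure how much $f$ can be decreased in a ball $B=B(\bz,D)$. Let $\by'$ be the output of $\Solve(\by,B,\infty,n)$. Apply $\Mean$, with batches of size $n$, to $\bg(\by'+U(\by-\by'))$, where $U$ is uniform in $[0,1]$. Define $\Drop(\by,B,n)$ as the inner product of the result with $\by-\by'$.

\begin{cor}
\label{cor:drop}
Under the assumptions of Lemma~\ref{lemma:solve}, if these calls to $\Solve$ and $\Mean$ succeed, then
\[
\left|\Drop(\by,B,n)-\left(\ell(\by)-\min_B\ell\right)\right|\leq3c\,\ell(\by)~.
\]
\end{cor}
\begin{proof}
Here $Z=\ell(\by)$, so $\min_B\ell\leq\ell(\by')\leq\min_B\ell+2c\ell(\by)$. Integrating along the segment, the expected inner product of the sampled vector with $\by-\by'$ is $\ell(\by)-\ell(\by')$. The level on the segment is at most $2\ell(\by)$. So, by \eqref{eq:mean} and \eqref{eq:n}, the estimation error is at most $2D\cdot\frac{24\lambda\ell(\by)}{\rho\sqrt{n}}\leq c\ell(\by)$.
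\end{proof}

Now, take $c=1/8$, $w=\infty$, and the ball $B(\bzero,R)$. One call to $\Solve$ costs $\tilde{O}(1+R^2/\rho^2)$ queries and gives $\Delta(\by')\leq(\Delta(\by)+\epsilon)/4$. Restarting it, we reach error $\epsilon$ in
\begin{equation}
\label{eq:restart}
\tilde{O}\left(\left(1+\frac{R^2}{\rho^2}\right)\ln\left(2+\frac{\Delta(\bzero)}{\epsilon}\right)\right)
\end{equation}
queries. The logarithm is not a lower order term. For example, it is of order $R/\rho$ for $f(\bx)=\epsilon\exp(\|\bx-\bx^\star\|/\rho)$ with $\|\bx^\star\|=R$, whose gradients satisfy \eqref{eq:sb}. So, \eqref{eq:restart} is \emph{cubic} in $R/\rho$, while without noise \eqref{eq:det} is quadratic.

\section{Adapting to All the Scales at Once}
\label{sec:main}

The extra factor can be removed, and we do not even need to know $\rho$.

\begin{theorem}
\label{thm:main}
Let $\rho_T=\lambda^{25}R/\sqrt{T}$. There is an algorithm with inputs $R$, $T$, and $\delta$ that makes at most $T$ queries and has the following guarantee. For every convex $f$ with a minimizer in $B(\bzero,R)$ and every unbiased oracle, with probability at least $1-\delta$ its output satisfies
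\[
f(\hat{\bx})-f(\bx^\star)\leq\sup_{\|\bx\|\leq\lambda^2R}\ \left[\rho_T\,G(\bx)-(f(\bx)-f(\bx^\star))\right]~.
\]
\end{theorem}

The idea is the following. If we knew the level of the current point, we could divide the gradients by it and keep them unbiased. We do not know it, so we guess it, and optimistically lower the guess at every step. A guess that is too low can be exposed by $\Drop$, but only on a ball large enough to contain a real decrease of $f$. A test of radius $r$ costs about $r^2/\rho^2$ queries. However, if a guess is first exposed at radius $r$, then $f$ stays high on a ball of comparable radius. This is worth about $r^2$ in a lower bound on $\|\bx^\star\|^2$. So, all the tests together are paid for by $R^2$.

\paragraph{Parameters}
Assume that $T\geq\lambda^{24}$, and let $K$ be the largest integer with $\lambda^{24}400^K\leq T$. Note that $K\leq\lambda/2$. For $0\leq k\leq K$, set
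\[
\gamma=\frac1\lambda,\qquad c=\lambda^{-10},\qquad r_k=20^{k-K}\lambda^2R,\qquad n_k=16\lambda^{20}400^k,\qquad\theta_k=1+2\gamma k\in[1,2]~.
\]

\paragraph{Chains}
A \emph{chain} of length $J$ is a sequence of points $\by_0,\dots,\by_J$ with guesses $s_j=\gamma^js_0$ of their levels. Each entry $j\geq1$ also stores a weight $w_j\geq0$ and, if $w_j>0$, a list of query points with model $h_j$. We do not know the gradient $\ba$ of the affine function $\sum_jw_jh_j$, but we can sample it. Let $W=\sum_jw_js_{j-1}$, choose $j$ with probability $w_js_{j-1}/W$, and choose $\bx$ uniformly in the list of entry $j$. Then,
\begin{equation}
\label{eq:sample}
W\,\frac{\bg(\bx)}{s_{j-1}}
\end{equation}
has mean $\ba$. If $W=0$, this vector is $\bzero$ by convention. Algorithm~\ref{alg:descend} builds a chain recursively. Each call estimates $\ba$ from fresh samples, so the estimation errors made at smaller radii do not accumulate.

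\begin{algorithm}[t]
\caption{$\Descend_k(\by_0,s_0)$}
\label{alg:descend}
A point $\by$ with guess $s$ \emph{passes} if $\Drop(\by,B(\by_0,r_k),n_k)\leq\theta_ks$, and \emph{fails} otherwise. A call tests each entry at most once, and $J$ always denotes the current length of the chain.
\begin{algorithmic}[1]
\STATE{{\bfseries if} $k=0$ {\bfseries then return} the chain of length 1 with $\by_1=\by_0$ and $w_1=0$}
\STATE{Start from the chain of length $J=0$}
\FOR{$400$ iterations}
\STATE{Set $j_0=J$ and append the chain returned by $\Descend_{k-1}(\by_J,s_J)$}
\IF{$J>j_0$ and $\by_J$ fails}
\STATE{Find by bisection $j\in[j_0,J)$ such that $\by_{j+1}$ fails and either $j=j_0$ or $\by_j$ passes}
\STATE{Delete the entries after $j$ and leave the loop \hfill (Exit 1)}
\ENDIF
\STATE{Get $\hat{\ba}$ by applying $\Mean$ to \eqref{eq:sample}, with batches of size $n_k$}
\STATE{Let $\bz$ be the projection of $\by_0-\hat{\ba}$ onto $B(\by_0,2r_{k-1})$, and set $w=r_k^2/(100s_J)$}
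\STATE{Get $\by'$ and a list from $\Solve(\by_J,B(\bz,r_k/2),w,n_k)$}
\STATE{{\bfseries if} $\|\by'-\by_0\|>r_{k-1}/2$, or $\by'$ with guess $\gamma s_J$ fails, {\bfseries then} leave the loop \hfill (Exit 2)}
\STATE{Append $\by'$, with its list and the weight $w$}
\ENDFOR
\RETURN{the chain, with all its weights multiplied by $1-\gamma$}
\end{algorithmic}
\end{algorithm}

\paragraph{The Complete Algorithm}
Let $X=B(\bzero,r_K)$ and $s_0=\Drop(\bzero,X,n_K)$. If $s_0>0$, let $\by$ be the last point of $\Descend_K(\bzero,s_0)$; otherwise, let $\by=\bzero$. Replace $\by$ twice with the output of $\Solve(\by,X,\infty,n_K)$ and return it. If $T<\lambda^{24}$, just return $\bzero$.

\medskip
Some facts hold whatever the oracle answers. Each iteration starts at a point within $r_{k-1}/2$ of $\by_0$. So, the ball of its subcall satisfies
\begin{equation}
\label{eq:balls}
B(\by_0,r_{k-1}/2)\subseteq B(\by_{j_0},r_{k-1})\subseteq B(\by_0,3r_{k-1}/2)~.
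\end{equation}
By induction on $k$, all the points and queries of a call lie in $B(\by_0,r_k)$. In particular, $\|\by_J-\bz\|\leq3.5r_{k-1}=0.175r_k$ in line 11. Again by induction, at all times $J\leq3\cdot400^k$ and $W\leq4kr_k^2$, since each iteration adds a chain from a subcall and at most one entry with $w_js_{j-1}=r_k^2/100$.

In the next two lemmas, we assume \eqref{eq:sb} on $X$ with $\rho:=r_0/c$. Then, \eqref{eq:n} holds for $n=n_k$ and all $D\leq r_k$, because $c\sqrt{n_k}=4\cdot20^k$ and $r_k/\rho=c\,20^k$. We work on the \emph{good event} on which every call to $\Solve$ and $\Mean$ succeeds, provided that its assumptions hold when it is made.

The first lemma says that the surviving guesses are right, unless the ball is too small to tell. It needs no assumption on $s_0$.

\begin{lemma}
\label{lemma:guess}
The chain returned by $\Descend_k(\by_0,s_0)$ satisfies
\begin{equation}
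\label{eq:guess}
(1-3c)^{k+1}\ell(\by_j)\leq\min_{B(\by_0,r_k)}\ell+\theta_ks_j,\qquad1\leq j\leq J~.
\end{equation}
Moreover, if the call takes Exit 1, then $\ell\geq\gamma^2s_J$ on $B(\by_0,r_{k-1}/2)$.
\end{lemma}
\begin{proof}
For $k=0$, use \eqref{eq:loglip} and $r_0=c\rho$. Let $k\geq1$ and let $m$ be the minimum in \eqref{eq:guess}. By Corollary~\ref{cor:drop},
\begin{equation}
\label{eq:test}
(\by,s)\text{ passes}\ \Rightarrow\ (1-3c)\ell(\by)\leq m+\theta_ks,
\qquad
(\by,s)\text{ fails}\ \Rightarrow\ \ell(\by)\geq(1-3c)\theta_ks~.
\end{equation}
This covers the returned entries that were tested by the call. Any other returned entry $j$ comes from a subcall whose last surviving entry $i>j$ passed. The point $\by_i$ is in the ball of that subcall. So, by induction,
\[
(1-3c)^{k+1}\ell(\by_j)\leq(1-3c)\ell(\by_i)+\theta_{k-1}s_j\leq m+\theta_k\gamma s_j+\theta_{k-1}s_j\leq m+\theta_ks_j~.
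\]
At Exit 1, the first deleted point $\by_{J+1}$ failed, and it satisfies \eqref{eq:guess} for the subcall. Hence,
\[
\min_{B(\by_{j_0},r_{k-1})}\ell\geq\left((1-3c)^{k+1}\theta_k-\theta_{k-1}\right)s_{J+1}\geq(2\gamma-6c(k+1))s_{J+1}\geq\gamma^2s_J~.
\]
We conclude with \eqref{eq:balls}.
\end{proof}

The second lemma says that right guesses produce progress. Call an entry \emph{sound} if $\ell(\by_j)\leq4s_j$ and $s_j\geq\epsilon/c$. Set
\[
\eta=\sqrt{c}=\lambda^{-5},\qquad e_k=3200k\eta r_k^2\leq1600\lambda^{-4}r_k^2,\qquad p_k=(1-2\gamma)^k\lambda^{-3}r_k^2\geq\lambda^{-3}r_k^2/4~.
\]

\begin{lemma}
\label{lemma:progress}
Consider the chain returned by $\Descend_k(\by_0,s_0)$ and let $\phi_j=\sum_{i=1}^jw_ih_i$.
\begin{enumerate}
\item[(i)] If the entries $0,\dots,j$ are sound, then $\|\nabla\phi_j\|\leq r_k$ and $\phi_j(\bu)+\frac12\|\bu-\by_0\|^2\geq-e_k$ for all $\bu\in\R^d$.
\item[(ii)] If all the entries are sound, then for all $\bu\in\R^d$
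\[
\phi_J(\bu)+\frac{r_k^2}{100s_J}\Delta(\bu)+\frac12\|\bu-\by_0\|^2\geq p_k-p_0J~.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0$, we have $\phi_j=0$ and $J=1$, so both claims hold. Let $k\geq1$, write $r=r_k$, and assume the lemma for $k-1$. We follow the call as long as the entries of its chain are sound. For a prefix of the chain, \emph{before} the final multiplication by $1-\gamma$, define
\[
N(\bu)=\sum_iw_ih_i(\bu)+\frac12\|\bu-\by_0\|^2=\min N+\frac12\|\bu-\bz_N\|^2,
\]
where $\bz_N=\by_0-\ba$. We will maintain that, at the start of each iteration, $\bz_N$ is within $3\eta r$ of the last point. This is true at the first iteration, where both are equal to $\by_0$.

\emph{The subcall.} Let $N_0$ be the function $N$ at the start of an iteration. Since $\|\bz_{N_0}-\by_{j_0}\|\leq3\eta r$,
\begin{equation}
\label{eq:shift}
N_0(\bu)\geq\min N_0+\frac12\|\bu-\by_{j_0}\|^2-6\eta r^2,\qquad\forall\bu\in B(\by_0,r)~.
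\end{equation}
Consider a sound prefix that ends in the chain of the subcall. By (i) for the subcall, and \eqref{eq:shift} at $\bu=\bz_N$,
\begin{equation}
\label{eq:prefix}
\|\bz_N-\by_0\|\leq\frac{r_{k-1}}{2}+3\eta r+r_{k-1}\leq2r_{k-1},\qquad\min N\geq\min N_0-e_{k-1}-6\eta r^2~.
\end{equation}

\emph{The proximal step.} Suppose that line 9 is reached with a sound chain, and let $N$ correspond to this chain. The list of entry $j$ was produced by a call to $\Solve$ with $Z\leq4s_{j-1}+25s_{j-1}$. So, its points have level at most $58s_{j-1}$, and the vector \eqref{eq:sample} is $(58W/\rho)$-bounded. By \eqref{eq:mean}, \eqref{eq:n}, and $W\leq4kr^2$, we get $\|\hat{\ba}-\ba\|\leq20ckr\leq\eta r$. By \eqref{eq:prefix}, the projection does not increase the error, so $\|\bz-\bz_N\|\leq\eta r$.

Let $h$ be the model of the new list and $M(\bu)=wh(\bu)+\frac12\|\bu-\bz\|^2$. Since $wZ\leq0.29r^2$, Lemma~\ref{lemma:solve} gives
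\begin{equation}
\label{eq:prox}
M(\by')\leq w\Delta(\by')+\frac12\|\by'-\bz\|^2\leq M(\bu)+cr^2,\qquad\forall\bu\in B(\bz,r/2)~.
\end{equation}
We have $M(\by_J)\leq0.04r^2+\frac12(0.175r)^2$, so $\|\by'-\bz\|\leq0.35r$. By \eqref{eq:prox} and strong convexity, the minimizer of $M$ on $B(\bz,r/2)$ is within $2\eta r$ of $\by'$. Hence, it is interior, and it equals the unconstrained minimizer $\bz-w\nabla h$. In particular, $\|w\nabla h\|\leq r/2$. Let $N'=N+wh$. Its minimizer is $\bz_{N'}=\bz_N-w\nabla h$, and its minimum is $\min N+\min M+\langle w\nabla h,\bz_N-\bz\rangle$. We lower bound $\min M$ by \eqref{eq:prox}, and use $\frac12\|\by'-\bz\|^2\geq\frac12\|\by'-\bz_N\|^2-\eta r^2/2$, to obtain
\begin{equation}
\label{eq:step}
\|\bz_{N'}-\by'\|\leq3\eta r,\qquad\min N'\geq N(\by')+w\Delta(\by')-2\eta r^2~.
\end{equation}
The first inequality is the property that we wanted to maintain.

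\emph{Proof of (i).} By \eqref{eq:prefix} and \eqref{eq:step}, an iteration decreases the minimum by at most $e_{k-1}+8\eta r^2$. Since $400(e_{k-1}+8\eta r^2)=e_k$, all the functions $N$ and $N'$ above are at least $-e_k$. Also, every sound prefix has $\|\ba\|=\|\bz_N-\by_0\|\leq2r_{k-1}$, by \eqref{eq:prefix}, \eqref{eq:step}, and line 12. The final multiplication shrinks $\ba$ and replaces $N(\bu)$ with $(1-\gamma)N(\bu)+\frac\gamma2\|\bu-\by_0\|^2\geq-e_k$.

\emph{Proof of (ii).} Let $N$ correspond to the final chain and $w=r^2/(100s_J)$. We have to lower bound
\[
V(\bu)=(1-\gamma)N(\bu)+\frac\gamma2\|\bu-\by_0\|^2+w\Delta(\bu)~.
\]
Suppose first that all the 400 iterations are completed. Fix one of them, and let $J'$ be the length of the chain of its subcall. Combine \eqref{eq:step} with \eqref{eq:shift} and with (ii) for the subcall, both at $\bu=\by'$. Since $r_k\geq r_{k-1}$ and $\Delta\geq0$, this gives $\min N'\geq\min N_0+p_{k-1}-p_0J'-8\eta r^2$. Summing over the iterations, for $\lambda$ large enough,
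\[
\min N\geq400p_{k-1}-3200\eta r^2-p_0J\geq(1-\gamma)400p_{k-1}-p_0J~.
\]
Then, $V\geq p_k-p_0J$ follows from $(1-\gamma)^2\geq1-2\gamma$.

If Exit 1 is taken, Lemma~\ref{lemma:guess} and $\epsilon\leq cs_J$ give $w\Delta\geq\gamma^2r^2/200$ on $B(\by_0,r/40)$. Outside of this ball, $\frac\gamma2\|\bu-\by_0\|^2\geq\gamma r^2/3200$. In both regions $N\geq-e_k$.

If Exit 2 is taken, let $\by'$, $h$, and $N'$ refer to the discarded step. Since $\Delta\geq(1-\gamma)h$, we have $V(\bu)\geq(1-\gamma)N'(\bu)+\frac\gamma2\|\bu-\by_0\|^2$. If $\by'$ failed, then $\Delta(\by')\geq\gamma s_J/2$ by \eqref{eq:test}, and \eqref{eq:step} gives $V\geq\gamma r^2/400-2e_k$. If instead $\|\by'-\by_0\|>r/40$, then $\|\bz_{N'}-\by_0\|\geq r/50$ and
\[
V(\bu)\geq\frac\gamma2\left(\|\bu-\bz_{N'}\|^2+\|\bu-\by_0\|^2\right)-e_k\geq\frac{\gamma r^2}{10^4}-e_k~.
\]
So, at either exit and for $\lambda$ large enough, $V\geq\gamma^2r^2/200-2e_k\geq\lambda^{-3}r^2\geq p_k$.
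\end{proof}

The two lemmas give the theorem.
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<\lambda^{24}$, then $\rho_T\geq4R$ and $2\Delta(\bzero)\leq4RG(\bzero)\leq\rho_TG(\bzero)$, which implies the claim. So, assume that $T\geq\lambda^{24}$.

We first count the queries. There are at most $400^{K-k}$ calls to $\Descend_k$. Each bisection makes $O(k)$ tests, so each of these calls makes $O(k\lambda n_k)$ queries outside of its subcalls. The total, including the first and last steps of the algorithm, is $O(\lambda^{23}400^K)\leq T$.

Let $\epsilon\geq0$ be the supremum in the statement, that we can assume to be finite. The choice of $K$ gives $\rho=\lambda^{12}R/20^K\leq20\lambda^{24}R/\sqrt{T}\leq\rho_T$, so \eqref{eq:sb} holds. If $\epsilon=0$, then \eqref{eq:loglip} holds with any positive number in place of $\epsilon$, so $\Delta=0$ on $X$ and we are done. Let $\epsilon>0$. By a union bound, the good event has probability at least $1-5\lambda Te^{-\lambda}\geq1-\delta$.

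We claim that $\ell(\by)\leq4\epsilon/c$ before the last two calls to $\Solve$. Since $\bx^\star\in X$, we have $\min_X\ell=\epsilon$. Corollary~\ref{cor:drop} gives $(1-3c)\ell(\bzero)\leq\epsilon+s_0$, which proves the claim if $s_0\leq0$. Otherwise, this inequality and Lemma~\ref{lemma:guess} give
\begin{equation}
\label{eq:top}
\ell(\by_j)\leq\tfrac32\epsilon+3s_j,\qquad0\leq j\leq J~.
\end{equation}
Suppose that $s_J\geq\epsilon/c$. Then, all the entries are sound by \eqref{eq:top}. Also, $s_0\leq2\ell(\bzero)\leq2\epsilon e^{2R/\rho}$ by \eqref{eq:loglip}, so $J\leq2R/\rho=2cR/r_0$ and $p_0J\leq2c\lambda^{-3}r_KR\leq R^2$. Use Lemma~\ref{lemma:progress}(ii) at $\bu=\bx^\star$, where $\Delta=0$ and all the models are nonpositive:
\[
\frac{R^2}{2}\geq p_K-p_0J\geq\frac{\lambda R^2}{4}-R^2~.
\]
This is a contradiction. Hence, $s_J<\epsilon/c$ and the claim follows from \eqref{eq:top}.

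Finally, by Lemma~\ref{lemma:solve}, a call to $\Solve$ on $X$ with $w=\infty$ gives $\Delta(\by')\leq2c\ell(\by)$. So, the first call reaches level at most $9\epsilon$, and the second one reaches gap at most $18c\epsilon\leq\epsilon$.
\end{proof}

\begin{remark}
The power of $\lambda$ is far from optimized, and Theorem~\ref{thm:main} is a statement on oracle complexity, not a practical method. When $\Delta(\bzero)/\epsilon$ is polynomial in $T$, the restarts of Section~\ref{sec:warmup} are enough. The recursion is what makes the guarantee independent of the initial gap.
\end{remark}

Here are some consequences. They all hold with probability at least $1-\delta$ for the same algorithm, which knows none of the constants that describe $f$ or the noise.

\paragraph{Any Self-Bounding Profile}
Suppose that $G(\bx)\leq\Phi(\Delta(\bx))$ for a nondecreasing $\Phi$, and let $\epsilon$ be such that $\rho_T\Phi(t)\leq t$ for all $t\geq\epsilon$. The expression in the supremum is nonpositive when $\Delta(\bx)\geq\epsilon$, and at most $\rho_T\Phi(\epsilon)\leq\epsilon$ otherwise. So, $\Delta(\hat{\bx})\leq\epsilon$. With $R/\sqrt{T}$ in place of $\rho_T$, this is exactly what the regret analysis of normalized gradient descent gives without noise.

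\paragraph{H\"{o}lder Smoothness}
An $(L_\nu,\nu)$-H\"{o}lder smooth function satisfies $\|\nabla f\|\leq(2L_\nu\Delta^\nu)^{1/(1+\nu)}$ \citep[Corollary 1]{Orabona23}. More generally, assume only that
\[
\sqrt{\E\|\bg(\bx)\|^2}\leq G_0+\left(L\,\Delta(\bx)^\nu\right)^{\frac{1}{1+\nu}}+G_1\Delta(\bx)~.
\]
The function $\rho_T(Lt^\nu)^{1/(1+\nu)}-t/2$ is positive only for $t\leq L(2\rho_T)^{1+\nu}$. So, as soon as $\rho_TG_1\leq1/2$,
\[
\Delta(\hat{\bx})\leq\rho_TG_0+2^\nu L\rho_T^{1+\nu}=\tilde{O}\left(\frac{G_0R}{\sqrt{T}}+L\left(\frac{R}{\sqrt{T}}\right)^{1+\nu}\right)~.
\]
Both terms are necessary under this assumption, even without noise. Indeed, take a $1$-Lipschitz convex $h$ with minimum $0$ from the classical $\Omega(R/\sqrt{T})$ lower bound \citep{NemirovskiY83}, and consider $G_0h$ and $L(h/(1+\nu))^{1+\nu}$.

\paragraph{Exponential Growth}
With $L=0$ above, $f$ and the noise can grow exponentially. We reach error $\epsilon$ in
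\[
\tilde{O}\left(1+\frac{G_0^2R^2}{\epsilon^2}+G_1^2R^2\right)
\]
queries. For all $\epsilon\leq G_0/G_1$, this matches the lower bound for $G_1=0$, so the growth is free. At $\epsilon=G_0/G_1$, the complexity is $\tilde{O}((G_1R)^2)$, while the worst case of \eqref{eq:restart} is $(G_1R)^3$.

\paragraph{Heavy Tails}
Suppose that $f$ is $(L_\nu,\nu)$-H\"{o}lder smooth and $(\E\|\bg(\bx)-\nabla f(\bx)\|^p)^{1/p}\leq\sigma_0+\sigma_1\Delta(\bx)$ for an unknown $p\in(1,2]$. By \eqref{eq:G}, as soon as $T^{1-1/p}\geq8\lambda^{25}\sigma_1R$,
\[
\Delta(\hat{\bx})=\tilde{O}\left(L_\nu\left(\frac{R}{\sqrt{T}}\right)^{1+\nu}+\frac{\sigma_0R}{T^{1-1/p}}\right)~.
\]

\section{The Geometric Mean Does Not Survive Noise}

Without noise, \citet{Orabona23} also bounds the error by $R/\sqrt{T}$ times the geometric mean of the gradient norms at the iterates. One could hope for a stochastic guarantee of the same form. The next theorem rules it out, even with a much slower rate.

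\begin{theorem}
\label{thm:lower}
Let $d=\lceil\ln(16T)\rceil$. For any randomized algorithm that makes $T$ queries $\bx_1,\dots,\bx_T$, there exist a $1$-Lipschitz convex $f:\R^d\to\R$ with a minimizer in $B(\bzero,1)$ and an unbiased oracle such that, with probability at least $1/4$,
\[
\Delta(\hat{\bx})\geq\frac{1}{2d}\qquad\text{and}\qquad\left(\prod_{t=1}^T\Gamma(\bx_t)\right)^{\frac1T}\leq e^2,\qquad\text{where }\Gamma(\bx)=\sqrt{\E\|\bg(\bx)\|^2}~.
\]
\end{theorem}
\begin{proof}
Let $\bv_j=\be_j-\frac1d\sum_i\be_i$, so that $\sum_j\bv_j=\bzero$. Let $f_0(\bx)=\max_j\langle\bv_j,\bx\rangle\geq0$, and let $j(\bx)$ be the smallest maximizing index. The oracle of $f_0$ returns $\bv_{j(\bx)}$, so $\Gamma\leq1$. If $f_0(\hat{\bx})\geq\frac{1}{2d}$ with probability at least $1/4$, we are done. Otherwise, choose $i$ such that the number $N_i$ of queries with $j(\bx_t)=i$ has expectation at most $T/d$ under this oracle.

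The function $f_i(\bx)=\max(-\frac1d,\max_{j\neq i}\langle\bv_j,\bx\rangle)$ is minimized at $\be_i$. Its oracle returns $\bv_{j(\bx)}$ if $j(\bx)\neq i$. If $j(\bx)=i$, let $\bv$ be the gradient of an active piece of $f_i$. The oracle returns $\bv_i+4T(\bv-\bv_i)$ with probability $\frac{1}{4T}$, and $\bv_i$ otherwise. It is unbiased, with $\Gamma^2\leq1+8T\leq16T$ if $j(\bx)=i$ and $\Gamma\leq1$ elsewhere.

The runs on $f_0$ and $f_i$ can be coupled so that they differ with probability at most $1/4$. Hence, with probability at least $1/4$, they coincide, $N_i\leq4T/d$, and $f_0(\hat{\bx})<\frac{1}{2d}$. In this case, the geometric mean is at most $(16T)^{2/d}\leq e^2$. Averaging over $j\neq i$, we also have $f_i(\hat{\bx})\geq-\frac{\langle\bv_i,\hat{\bx}\rangle}{d-1}\geq-\frac{1}{2d}$, while $\min f_i=-\frac1d$.
\end{proof}

\section{Related Work}

The deterministic guarantee \eqref{eq:det} is not new. It goes back to \citet{Nesterov04}, and it was developed by \citet{Levy17}, \citet{Grimmer19}, and \citet{Orabona23}. In the stochastic case, \citet{HazanLS15} show that normalization needs large minibatches, and \citet{Levy17} chooses them adaptively under a uniform bound on the stochastic gradients.

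Specific profiles have been studied one at a time. \citet{Grimmer19} treats second moments that are affine in the gap. \citet{GaashLC25} analyze clipped SGD on $(L_0,L_1)$-smooth functions, with a noise level that does not grow with the gap. \citet{Liu25} shows that AdaGrad adapts to heavy tails on bounded domains. For smooth functions with bounded variance, accelerated methods \citep{Lan12,KavisLBC19} have a better deterministic term than ours, because they use more than a self-bounding inequality. The closest work is \citet{Kovalev26}, who introduces generalized Lipschitz problems, with gradients bounded by an affine function of the gap, and solves them by primal averaging on top of an adaptive online learner. Section~\ref{sec:warmup} follows the same route, and its basic mechanism should be credited to that paper and to \citet{NesterovS15} and \citet{Cutkosky19}. The contribution of this note starts in Section~\ref{sec:main}. We are not aware of an earlier bound for this class that is quadratic in $G_1R$ and independent of the initial gap, nor of one that covers all the profiles at once.

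The recursion borrows several ideas. Weighted sums of linearizations are the accuracy certificates of \citet{NemirovskiOR10}. Following an approximate proximal point with a correction along its gradient is the idea of \citet{SolodovS99}. Checking longer and longer stretches of a computation, and rewinding when a check fails, is a standard device in interactive coding \citep{Schulman92}. Theorem~\ref{thm:lower} hides the mean in a rare event, as do the lower bounds of \citet{CarmonH24}. They show that the distance to the solution and the size of the gradients cannot both be completely unknown, which is why we take $R$ as an input.

\section{Conclusion and Open Problems}

We have shown that a single algorithm recovers, from stochastic gradients, the rate of normalized gradient descent for every self-bounding profile, at the price of logarithms in $T$ only. Bounds based on the geometric mean along the trajectory are instead specific to the deterministic case.

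Three questions remain. The first is whether a single-loop algorithm, with a reasonable logarithmic factor, has the same guarantee. The second is whether the subtracted gap in Theorem~\ref{thm:main} can be replaced by the larger quantity $\langle\nabla f(\bx),\bx-\bx^\star\rangle$, as it can without noise. Our proof does not give this, because it relies on \eqref{eq:loglip}. The third is to find the accelerated counterpart of Theorem~\ref{thm:main} when the smoothness constant, too, grows with the gap.

\end{document}
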